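# Multitask Regression under Sparse Heterogeneity with Small and Unequal Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $M$ linear regressions in $\mathbb R^d$ whose parameters each differ in at most $s$ coordinates from an unknown dense vector. With $n_m$ samples for task $m$ and $N$ in total, the minimax squared error for that task is known to be $s/n_m+d/N$ up to logarithms, provided that every task has at least $d$ samples and the sample sizes are suitably balanced.

We remove both provisos. First, a convex program needs only order $s\log(ed/s)$ samples per task and order $d$ in total, with arbitrary supports and unknown task-specific covariances. For comparable sample sizes it is minimax optimal up to a constant. Second, for arbitrary sample sizes $n_1\ge\dots\ge n_M$ the known formula is false. Up to logarithms, the rate is
$$\frac{s}{n_m}+\frac dN+\max_{i\le M}\min\Big\{\frac{d}{N_i},\frac{s}{\sqrt{n_iN_i}}\Big\},\qquad N_i=n_1+\dots+n_i .$$
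The lower bound holds for up to exponentially many tasks in $s$. The upper bound is attained in polynomial time if the covariances are known, if they are equal, or if every task has order $d$ samples. We also obtain regret $O(\sqrt{T(s\log(ed/s)+d/M)})$ for multitask contextual bandits at every horizon $T$, including $T\ll d$.

## I. Introduction: Motivation and Setup

*Sparse heterogeneity.* Hospitals, stores and markets often fit the same linear model to their own data. Most features act in the same way everywhere, and a few act differently at each site. This is modelled by writing the parameter of task $m$ as $\theta_m=\beta+\delta_m$, with $\beta$ arbitrary and $\delta_m$ sparse. The model appears in distributed compressed sensing [1], in transfer learning [2], and in multitask regression and bandits [3], [4]. Since $\beta$ is dense, a task on its own needs $d$ samples before it can estimate its parameter at all.

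*Known rates.* Xu and Bastani [3] run least squares on each task and combine the results by a trimmed mean. Huang, Xu, Lee, Hassani, Bastani and Dobriban [4] use a weighted median. They obtain squared error $s/n_m+d/N$ for task $m$, up to logarithms, with a matching lower bound. Their upper bound has two restrictions. It starts from per-task least squares, so it needs $n_m\ge d$. It also constrains how unequal the $n_m$ can be (their Condition 4).

Two questions remain. Can the rate be attained when no task can be solved alone, which is when pooling matters most? And what is the rate when a few tasks are large and many are small?

*Our results.* The answer to the first question is yes, with the optimal number of samples and no loss of logarithms. The answer to the second involves a new term. Tasks with $n$ samples each can use their deviations to conceal a change in $\beta$ whose $\ell_1$ norm is about $s/\sqrt n$, even when there are very many of them. Only larger tasks can detect such a change. We identify the resulting error and give an estimator that matches it by processing the tasks from largest to smallest.

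Section II describes the model and the estimators, and Section III states the results. Section IV outlines the proofs, which are given in Section V.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\psi_2,\psi_1$ for the sub-Gaussian and sub-exponential norms. The constants $c,C$ may change from line to line and depend only on the constant $\kappa$ below. For $1\le s\le d$ put
$$h=s\log(ed/s),\qquad\text{so that}\qquad \max\{s,\log(ed)\}\le h\le d .$$
The quantity $\|g\|_{(s)}$ is the Euclidean norm of the $s$ entries of $g$ largest in magnitude. Finally, $\operatorname{clip}(z;c,r)$ is the point of $[c-r,c+r]$ nearest to $z$, applied coordinatewise to vectors.

## II. Problem Set-up and Our Method

*Multitask regression.* We observe
$$y_m=X_m\theta_m+\xi_m,\qquad X_m\in\mathbb R^{n_m\times d},\qquad m=1,\dots,M .$$
The parameters are *admissible* if $\theta_m=\beta+\delta_m$ for some $\beta\in\mathbb R^d$, where the support $S_m$ of $\delta_m$ has at most $s$ elements. Nothing is assumed about the sizes of $\beta$ and $\delta_m$, or about how the supports overlap. In particular $\beta$ need not be identifiable. The goal is to estimate $\theta_m$ for a given task $m$.

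We order the tasks so that $n_1\ge\dots\ge n_M$, and write $N_i=n_1+\dots+n_i$ and $N=N_M$.

### A. Our Method

The first estimator fits a shared vector together with a sparse correction for each group of samples. It uses $s$, but not the noise level or the covariances.

> **Algorithm 1 (shared plus sparse fit).** Put $K=\lceil d/h\rceil$, $J=\min\{M,K\}$, $n=\lfloor N_J/(4K)\rfloor$ and $\lambda=4000$.
>
> 1. Split each task's sample into two halves, the first of size $\lceil n_m/2\rceil$. From the first halves of tasks $1,\dots,J$, form $K$ disjoint *chunks* $(X^{(k)},y^{(k)})$. Each chunk consists of $n$ samples from a single task.
> 2. For $r=(r^{(1)},\dots,r^{(K)})$ let $g^{(k)}=X^{(k)\top}r^{(k)}/n$ and
> $$\Phi(r)=\max\Big\{\Big\|\frac1K\sum_kg^{(k)}\Big\|,\ \max_k\|g^{(k)}\|_{(s)}\Big\}.$$
> Let $(\hat\beta,\hat\gamma^{(1)},\dots,\hat\gamma^{(K)})$ minimize, over $b$ and the $\gamma^{(k)}$,
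> $$\frac1{K\sqrt s}\sum_k\|\gamma^{(k)}\|_1+\lambda\,\Phi\Big(\big(y^{(k)}-X^{(k)}(b+\gamma^{(k)})\big)_k\Big).\tag{1}$$
> 3. Let $(X,y)$ be the second half of task $m$, with $n'$ rows. Output $\hat\theta_m=\hat\beta+\hat\gamma$, where $\hat\gamma$ minimizes
> $$\|\gamma\|_1/\sqrt s+\lambda\,\|X^\top(y-X\hat\beta-X\gamma)/n'\|_{(s)}.\tag{2}$$

Step 1 is possible because the first halves supply at least $N_J/(2n)-J\ge K$ chunks. Both programs are convex, and their subgradients are computed by sorting.

The second estimator turns each task into a nearly unbiased vector $Z_i$. It then averages these vectors in blocks of geometrically growing total sample size. A later block may refine the estimate, but only within the uncertainty left by the earlier blocks.

> **Algorithm 2 (refinement from large to small tasks).** Put $M'=\min\{M,\lceil d^2/s^2\rceil\}$ and $L=C_1\sigma\sqrt{\log(ed)}$, where $\sigma$ is the noise level and $C_1=C_1(\kappa)$ is large.
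>
> 1. Form $Z_i$ for $i\le M'$ and for $i=m$. Under **A4**(c) below, $Z_i$ is the least squares estimate of task $i$. Otherwise, compute $\hat\theta_i$ by running Algorithm 1 on the first halves of all tasks, and use the second half $(X,y)$ of task $i$, with $n'$ rows, to form
> $$Z_i=\hat\theta_i+\Gamma_iX^\top(y-X\hat\theta_i)/n' .$$
> Here $\Gamma_i=\Sigma_i^{-1}$ under **A4**(a). Under **A4**(b), it is the inverse of the sample second moment matrix of all first halves.
> 2. Let $i_0=1$. Let $i_\ell$ be the first $i\le M'$ with $N_i\ge2N_{i_{\ell-1}}$, and let $q$ be the last $\ell$ for which $i_\ell$ exists. Put
> $$B_\ell=\{i_{\ell-1}+1,\dots,i_\ell\},\qquad W_\ell=\sum_{i\in B_\ell}n_i,\qquad \tau_\ell=3L/\sqrt{N_{i_\ell}} .$$
> 3. Set $c_0=Z_1$. For $\ell=1,\dots,q$ set
> $$a_\ell=\sum_{i\in B_\ell}\frac{n_i}{W_\ell}\operatorname{clip}\big(Z_i;c_{\ell-1},4L/\sqrt{n_i}\big),\qquad c_\ell=\operatorname{clip}(a_\ell;c_{\ell-1},\tau_{\ell-1}).$$
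> 4. Output $\check\theta_m=\operatorname{clip}(c_q;Z_m,L/\sqrt{n_m})$.

Several ingredients have earlier sources. Jalali, Ravikumar and Sanghavi [5] split a multitask parameter into a shared part and an entrywise sparse part that are penalized differently. Versions with a single shared vector appear in [6], [7]. The loss $\Phi$ is of Dantzig selector type [8], and the norm $\|\cdot\|_{(s)}$ was used in that role in [9]. The vectors $Z_i$ are debiased estimates as in [10]. The shrinking intervals in Step 3 follow the principle of Lepski's method [11].

## III. Main Results and Their Consequences

Theorem 1 concerns small samples. Theorems 2 and 3 give the upper and lower bounds for unequal samples.

*Comparisons.* The closest work is [4]. For equal sample sizes, Theorem 1 lowers its requirement from at least $d$ samples per task to order $h+d/M$, and determines the logarithmic factor in the rate. Theorems 2 and 3 are new even when all $n_m\gg d$.

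Some earlier results allow $n_m<d$ under further assumptions. Asiaee, Oymak, Coombes and Banerjee [12] constrain each component by its true norm and assume an incoherence condition between the components. Pal et al. [13] treat low rank plus sparse parameters and limit the number of tasks that deviate in any one coordinate. Li and Li [14] bound the total number of deviations, and obtain matching bounds for the whole coefficient matrix in a balanced isotropic model. Our bounds are for each individual task and need neither oracle norms nor conditions on the supports.

A term of the form ($\ell_1$ radius)$/\sqrt{\text{sample size}}$ is familiar from transfer learning with $\ell_1$-bounded contrasts [15]. Here no such bound is assumed. The radius $s/\sqrt{n_i}$ is produced by the noise in the smaller tasks.

### A. Tasks with Fewer Samples than Features

**A1** *Designs.* All samples $(x,\xi)$ are independent, and identically distributed within a task. In task $m$ we have $\Sigma_m=\mathbb E\,xx^\top\succeq I$ and $\|\langle x,v\rangle\|_{\psi_2}\le\kappa\|v\|$ for all $v$.

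**A2** *Noise.* $\mathbb E[e^{u\xi}\mid x]\le e^{u^2\sigma^2/2}$ for all real $u$.

**A3** *Sample sizes.* $n_M\ge C_0h$ and $N\ge C_0d$, for a sufficiently large $C_0=C_0(\kappa)$.

**Theorem 1.** *Assume **A1–A3**. Fix a task $m$ and let $R_m=h/n_m+d/N_J$. For every $1\le t\le c/R_m$, with probability at least $1-Ce^{-th}$, Algorithm 1 satisfies*
$$\|\hat\theta_m-\theta_m\|^2\le C\sigma^2\,t\,R_m .$$
*Moreover, $R_m\le2/C_0$ and $R_m\le h/n_m+hM/N+d/N$.*

**Remark.** Suppose that $n_m$ is at most a constant times the average sample size, or that $M\le d/h$. Then $R_m$ is of order $h/n_m+d/N$, which is optimal by Theorem 3(a). When $\sigma=0$, recovery is exact.

Both parts of **A3** are needed, up to constants, for all tasks to be learned. If $N<d$, the parameters are not identifiable. If $n_m\le h$, Theorem 3(a) gives squared error of order at least $\sigma^2$ on task $m$.

### B. Arbitrary Sample Sizes

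Define
$$\Psi=\max_{1\le i\le M}\min\Big\{\frac d{N_i},\ \frac{s}{\sqrt{n_iN_i}}\Big\}.$$

**A4** *Covariances.* One of the following holds: (a) the $\Sigma_m$ are known; (b) the $\Sigma_m$ are unknown and equal; (c) the $\Sigma_m$ are unknown and arbitrary, and $n_M\ge C_0d$.

**Theorem 2.** *Assume **A1–A4** and $\sigma>0$. For each task $m$, with probability at least $1-C/d$, Algorithm 2 satisfies*
$$\|\check\theta_m-\theta_m\|^2\le C\sigma^2\log^2(ed)\Big(\frac s{n_m}+\frac dN+\Psi\Big).$$

**Theorem 3.** *Let the designs have independent $\mathcal N(0,1)$ entries, and let the noise be independent $\mathcal N(0,\sigma^2)$. Fix a task $m$ and any estimator $\tilde\theta_m$. In each case below, there are admissible parameters for which the stated inequality holds with probability at least $c$.*

*(a) For all sample sizes,*
$$\|\tilde\theta_m-\theta_m\|^2\ge c\sigma^2\Big(\frac h{n_m}+\frac dN\Big).$$

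*(b) If $s\ge C\log(eM)$ and $n_M\ge s$, then*
$$\|\tilde\theta_m-\theta_m\|^2\ge c\sigma^2\Big(\frac h{n_m}+\frac dN+\frac{\Psi}{\log(eM)}\Big).$$

Two examples, with $\sigma=1$, show the effect of $\Psi$.

*One large task.* Let $n_2=\dots=n_M$. Then $\Psi$ is of order $\min\{d/n_1,\ s/\sqrt{n_1n_2}\}$, so the large task learns at the geometric mean of the two sample sizes. Once $n_1\ge(d/s)^2n_2$, the other tasks improve its least squares error $d/n_1$ by at most a factor of order $\log(eM)$, in the range of Theorem 3(b). For large $N$, the formula $s/n_1+d/N$ would predict an improvement by the factor $d/s$. Some restriction on the sample sizes is therefore necessary for the rate in [4].

*Power-law sizes.* Let $n_i$ be of order $n_1i^{-\alpha}$ for a fixed $\alpha\in[0,1)$, and let $M\ge(d/s)^2$. Then
$$\Psi\asymp\frac s{n_1}\Big(\frac ds\Big)^{\max\{0,\,2\alpha-1\}} .$$
The formula $s/n_m+d/N$ survives for $\alpha\le1/2$. For $\alpha>1/2$ it can be wrong by a power of $d/s$.

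**Remark.** The following cases are not settled here.

- Theorems 2 and 3(b) differ by logarithmic factors.
- We do not show that $\Psi$ is necessary when $s\ll\log M$.
- If the sample sizes are very unequal, some are below $d$, and the covariances are both unknown and different, then Theorem 1 applies but we do not claim that it is optimal.

### C. Contextual Bandits

There are $M$ bandit instances with admissible parameters and $\|\theta_m\|\le1$. In every round, each instance $m$ independently draws a finite set of contexts $(x_a)$ from its own law. It selects one and receives $\langle x_a,\theta_m\rangle$ plus noise that is conditionally centered and $1$-sub-Gaussian.

We assume that $\|\max_a|\langle x_a,v\rangle|\|_{\psi_2}\le\kappa\|v\|$ for all $v$. We also assume covariate diversity: for every $\theta$, the context $x(\theta)$ maximizing $\langle x_a,\theta\rangle$, with a fixed rule for ties, satisfies $\mathbb E\,x(\theta)x(\theta)^\top\succeq I$. A fixed number of independent, suitably scaled isotropic Gaussian contexts is an example.

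**Corollary 1.** *There is a polynomial-time policy under which, for every $T\ge1$, each instance has expected regret at most $C\sqrt{T(h+d/M)}$.*

Policies built on per-task least squares, as in [4], must first collect $d$ samples per instance. With $M\ge d/h$ instances, Corollary 1 gives regret $O(\sqrt{Ts\log(ed/s)})$, although every $\theta_m$ may be dense.

## IV. Proof Outline

### A. Definitions and Setup

Let $\mathcal S$ be the set of unit vectors with at most $s$ nonzero entries, so that $\|g\|_{(s)}=\max_{p\in\mathcal S}\langle g,p\rangle$. The dual norm $\|\cdot\|_*$ has unit ball $\operatorname{conv}\mathcal S$. Sorting the entries of $v$ by magnitude and cutting them into groups of $s$ gives
$$\|v\|_*\le\|v\|+\|v\|_1/\sqrt s.\tag{3}$$
If $\gamma$ has at most $5s$ nonzero entries, the triangle and Cauchy–Schwarz inequalities give
$$\|\gamma+v\|_1-\|\gamma\|_1\ge\|v\|_1-2\sqrt{5s}\,\|v\|.\tag{4}$$

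We use Bernstein's inequality [16, Theorem 2.8.1] in the following form. For at most $n$ independent centered variables $Y_i$ with $\psi_1$ norm at most $b$, and for $0<u\le n$,
$$\mathbb P\Big(\Big|\sum_iY_i\Big|>Cb\sqrt{nu}\Big)\le2e^{-10u}.\tag{5}$$
The next lemma is standard, and is proved in the Appendix.

**Lemma 1.** *Let $(X,\xi)$ consist of $n$ samples satisfying **A1–A2**, possibly from different tasks. Let $\hat\Sigma=X^\top X/n$ and $\Sigma=\mathbb E\hat\Sigma$, and fix a unit vector $a$.*

*(a) If $h\le u\le n$, then with probability at least $1-Ce^{-u}$,*
$$\max_{p,p'\in\mathcal S\cup\{a\}}|p^\top(\hat\Sigma-\Sigma)p'|\le C\sqrt{u/n},\qquad\|X^\top\xi/n\|_{(s)}\le C\sigma\sqrt{u/n}.$$

*(b) If $d\le u\le n$, then with probability at least $1-Ce^{-u}$,*
$$\|\hat\Sigma-\Sigma\|\le C\sqrt{u/n},\qquad\|X^\top\xi/n\|\le C\sigma\sqrt{u/n}.$$

*(c) Let $\eta\in(0,1)$ and $n\ge C_\eta h$. With probability at least $1-Ce^{-c_\eta n}$, for all $\alpha\in\mathbb R$ and $v\in\mathbb R^d$,*
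$$\|X(\alpha a+v)\|/\sqrt n\ge\|\alpha a+v\|-\eta(|\alpha|+\|v\|_*).\tag{6}$$

### B. Proof Overview

**Theorem 1.** The usual restricted eigenvalue argument in Frobenius norm fails when $n<Ks$. Its cone contains errors that sit on a single chunk and lie in the kernel of that chunk's design. We instead measure the error by the *average of the unsquared norms* over chunks. The cone defined by this norm excludes such errors, and the designs preserve the norm on that cone.

**Theorem 2.** A coordinate keeps improving from block to block until it meets a block in which too many tasks deviate at that coordinate. After that, the clipping preserves its accuracy up to a constant. Counting the coordinates that stop at each block produces $\Psi$.

**Theorem 3.** The small tasks receive random sparse deviations. These are chosen so that the first $O(\log M)$ moments of each coefficient do not depend on the corresponding sign in $\beta$.

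## V. Proofs

### A. Proof of Theorem 1

We begin with the sample sizes. If $J=M$, then $N_J=N\ge C_0d$. Otherwise $J=K\ge d/h$, so that $N_J\ge KC_0h\ge C_0d$ and $N_J\ge JN/M\ge dN/(hM)$. This proves both bounds on $R_m$. Since $d\le Kh\le2d$ and $K\le d$, we also have
$$h/n\le16\,d/N_J\le16/C_0,\qquad\log K\le h.\tag{7}$$
In particular, the condition $t\le c/R_m$ makes $th$ at most a small constant times $\min\{n,n_m\}$.

Write $\theta^{(k)}=\beta+\delta^{(k)}$ and $\xi^{(k)}$ for the parameter and noise of chunk $k$, and $\operatorname{avg}$ for the average over $k$. Let $H$ be the set of coordinates in which at least $K/4$ of the $\delta^{(k)}$ are nonzero. Then $|H|\le4s$. Let $b^\circ$ agree with $\hat\beta$ on $H$ and with $\beta$ elsewhere, and put $\Delta=\hat\beta-b^\circ$.

**Proposition 1.** *With probability at least $1-Ce^{-th}$, we have $\|\Delta\|\le C\sigma\sqrt{th/n}$.*

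*Proof.* The vector $\gamma^{\circ(k)}=\theta^{(k)}-b^\circ$ has at most $5s$ nonzero entries. Define
$$v^{(k)}=\hat\gamma^{(k)}-\gamma^{\circ(k)},\qquad e^{(k)}=\hat\beta+\hat\gamma^{(k)}-\theta^{(k)}=\Delta+v^{(k)},$$
and put $E=\operatorname{avg}\|e^{(k)}\|$ and $V=\operatorname{avg}\|v^{(k)}\|_*$.

*The shared error.* The loss in (1) depends only on the sums $b+\gamma^{(k)}$. Hence $\hat\beta_j$ is a median of the numbers $\hat\beta_j+\hat\gamma^{(k)}_j$.

Let $j\notin H$, and suppose $\Delta_j\ge0$. At least $K/2$ chunks have $\hat\gamma_j^{(k)}\ge0$. At least $K/4$ of these also have $\delta^{(k)}_j=0$, and for them $e_j^{(k)}\ge\Delta_j$. The case $\Delta_j<0$ is symmetric, and $\Delta_j=0$ on $H$. Thus $|\Delta_j|\le4\operatorname{avg}|e^{(k)}_j|$ for every $j$. By the triangle inequality,
$$\|\Delta\|\le4E,\qquad\operatorname{avg}\|v^{(k)}\|\le5E.\tag{8}$$

*The basic inequality.* Write $\Phi_e=\Phi((X^{(k)}e^{(k)})_k)$ and $\Phi_\xi=\Phi((\xi^{(k)})_k)$. Compare the minimizer of (1) with $(b^\circ,(\gamma^{\circ(k)})_k)$, whose residuals are the $\xi^{(k)}$. Since $\Phi$ is a seminorm, (4) gives
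$$\operatorname{avg}\|v^{(k)}\|_1/\sqrt s+\lambda\Phi_e\le2\sqrt5\,\operatorname{avg}\|v^{(k)}\|+2\lambda\Phi_\xi .$$
Together with (3) and (8), this yields
$$V+\lambda\Phi_e\le28E+2\lambda\Phi_\xi.\tag{9}$$

*Curvature.* We work on the event of Lemma 2 below. Suppose that $E>2\lambda\Phi_\xi$. Then (8) and (9) give $\|\Delta\|+V\le33E$ and $\Phi_e\le29E/\lambda$.

Let $Q=\operatorname{avg}\|X^{(k)}e^{(k)}\|^2/n$. By Jensen's inequality and Lemma 2,
$$\sqrt Q\ge E-33E/66=E/2 .$$
On the other hand, with $g^{(k)}=X^{(k)\top}X^{(k)}e^{(k)}/n$,
$$Q=\langle\Delta,\operatorname{avg}g^{(k)}\rangle+\operatorname{avg}\langle v^{(k)},g^{(k)}\rangle\le(\|\Delta\|+V)\,\Phi_e\le957E^2/\lambda<E^2/4 .$$
This is a contradiction. Hence $E\le2\lambda\Phi_\xi$, and $\|\Delta\|\le8\lambda\Phi_\xi$.

*The noise.* Apply Lemma 1(a) to each chunk with $u=2th$. Apply Lemma 1(b) to all $Kn$ samples with $u=tKh\ge d$. By (7) and a union bound, $\Phi_\xi\le C\sigma\sqrt{th/n}$ with probability at least $1-Ce^{-th}$. ∎

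We now finish the proof of the theorem. Condition on the first halves, which fixes $\Delta$. Let $(X,y)$ be the second half of task $m$, with $n'\ge n_m/3$ rows and noise $\xi$, and write $\phi(r)=\|X^\top r/n'\|_{(s)}$. The vector $\gamma^\circ=\theta_m-b^\circ$ has at most $5s$ nonzero entries, and
$$y-X\hat\beta=X\gamma^\circ+\xi',\qquad\xi'=\xi-X\Delta .$$
Apply Lemma 1(a) with $a$ in the direction of $\Delta$ and $u=th$, and Lemma 1(c) with $\eta=1/14$. Since $\|\Sigma_m\|\le C$, with probability at least $1-Ce^{-th}$,
$$\phi(\xi')\le C\sigma\sqrt{th/n_m}+C\|\Delta\|,\qquad\|Xv\|/\sqrt{n'}\ge\|v\|-\|v\|_*/14\quad\text{for all }v .$$

Let $v=\hat\gamma-\gamma^\circ$. Optimality in (2), with (3) and (4), gives
$$\|v\|_*+\lambda\phi(Xv)\le6\|v\|+2\lambda\phi(\xi').$$
If $\|v\|>2\lambda\phi(\xi')$, then $\|v\|_*\le7\|v\|$ and $\phi(Xv)\le7\|v\|/\lambda$. This would give
$$\|v\|^2/4\le\|Xv\|^2/n'\le\|v\|_*\,\phi(Xv)\le49\|v\|^2/\lambda,$$
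which is impossible. So $\|v\|\le2\lambda\phi(\xi')$. Since $\hat\theta_m-\theta_m=\Delta+v$, the theorem follows from Proposition 1 and (7). ∎

**Lemma 2.** *With probability at least $1-Ce^{-cn}$, for all $\Delta,v^{(1)},\dots,v^{(K)}\in\mathbb R^d$,*
$$\operatorname{avg}\frac{\|X^{(k)}(\Delta+v^{(k)})\|}{\sqrt n}\ge\operatorname{avg}\|\Delta+v^{(k)}\|-\frac1{66}\Big(\|\Delta\|+\operatorname{avg}\|v^{(k)}\|_*\Big).$$

*Proof.* Fix a small $\eta=\eta(\kappa)$, to be chosen at the end. By (7), we can make $n/h$ as large as needed by the choice of $C_0$. Let $\mathcal N$ be an $\eta$-net of the unit sphere of $\mathbb R^d$ with at most $(3/\eta)^d$ points. Call a chunk *bad for* $a\in\mathcal N$ if (6) fails for its design. We use three events.

(i) *For each $a\in\mathcal N$, at most $\eta K$ chunks are bad.* Let $r=\lceil\eta K\rceil$. The chunks are independent, so for a fixed $a$ the probability that at least $r$ of them are bad is at most
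$$(KCe^{-c_\eta n})^r\le e^{-c_\eta nr/2}.$$
Since $d\le Kh\le rh/\eta$, we have $|\mathcal N|\le e^{c_\eta nr/4}$. Thus (i) fails with probability at most $e^{-c_\eta n/4}$.

(ii) *Every chunk satisfies (6) with $\alpha=0$.* This fails with probability at most $KCe^{-c_\eta n}\le e^{-c_\eta n/2}$.

(iii) *For all $z$, $\operatorname{avg}\|X^{(k)}z\|^2/n\le C\|z\|^2$.* By Lemma 1(b) with $u=Kn$, this fails with probability at most $Ce^{-Kn}$. The constant here does not depend on $\eta$.

Assume (i)–(iii). Write $\Delta=\alpha a+\Delta'$, where $\alpha=\|\Delta\|$, $a\in\mathcal N$ and $\|\Delta'\|\le\eta\alpha$. We drop the index $k$. A chunk that is not bad for $a$ satisfies
$$\|X(\Delta+v)\|/\sqrt n\ge\|\Delta+v\|-2\eta\alpha-\eta\|v\|_*-\|X\Delta'\|/\sqrt n .$$
By (ii), a bad chunk satisfies
$$\|X(\Delta+v)\|/\sqrt n\ge\|\Delta+v\|-\alpha-\eta\|v\|_*-\|X\Delta\|/\sqrt n .$$
By (iii), $\operatorname{avg}\|X^{(k)}\Delta'\|/\sqrt n\le C\eta\alpha$. By (i), (iii) and Cauchy–Schwarz,
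$$\frac1K\sum_{k\text{ bad}}\Big(\alpha+\frac{\|X^{(k)}\Delta\|}{\sqrt n}\Big)\le C\sqrt\eta\,\alpha .$$
Averaging over chunks, the total loss is at most $C\sqrt\eta\,\|\Delta\|+\eta\operatorname{avg}\|v^{(k)}\|_*$. Choose $\eta$ so that both coefficients are at most $1/66$. ∎

### B. Proof of Theorem 2

Let $I=\{1,\dots,M'\}\cup\{m\}$. The main step is deterministic.

**Proposition 2.** *Suppose that $Z_i=\theta_i+\zeta_i+g_i$ for $i\in I$, where*
$$\|\zeta_i\|_\infty\le\frac L{\sqrt{n_i}},\qquad\Big\|\sum_{i\in B_\ell}\frac{n_i}{W_\ell}\zeta_i\Big\|_\infty\le\frac L{\sqrt{W_\ell}}\quad(1\le\ell\le q),\qquad\|g_i\|\le G.\tag{10}$$
*Then*
$$\|\check\theta_m-\theta_m\|^2\le CL^2\Big(\frac s{n_m}+\frac d{N_{M'}}+q\Psi\Big)+2(q+2)^2G^2 .$$

*Proof.* Write $P_\ell=N_{i_\ell}$. For every task $i$ we have $n_i\le n_1\le P_{\ell-1}$. So the construction of the blocks gives
$$2P_{\ell-1}\le P_\ell\le3P_{\ell-1},\qquad W_\ell\ge P_\ell/2,\qquad N_{M'}\le2P_q .$$
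In particular, $L/\sqrt{W_\ell}\le\tau_\ell/2$ and $\tau_{\ell-1}\le3L/\sqrt{n_i}$.

First suppose that all $g_i=0$. For $\ell\ge1$ define
$$D_\ell(j)=\sum_{i\in B_\ell:\ j\in S_i}\sqrt{n_i}.$$
Call coordinate $j$ *spoiled at level $0$* if $j\in S_1$. Call it *spoiled at level $\ell\ge1$* if $8LD_\ell(j)/W_\ell>\tau_\ell/2$.

*Unspoiled coordinates improve.* We claim that if $j$ is not spoiled at any of the levels $0,\dots,\ell$, then $|c_{\ell j}-\beta_j|\le\tau_\ell$. For $\ell=0$ this follows from (10). Assume the claim at level $\ell-1$, and let $i\in B_\ell$.

- If $j\notin S_i$, then $Z_{ij}=\beta_j+\zeta_{ij}$ lies within $4L/\sqrt{n_i}$ of $c_{\ell-1,j}$, so it is not clipped.
- If $j\in S_i$, the clipped value differs from $\beta_j+\zeta_{ij}$ by at most $(4+3+1)L/\sqrt{n_i}$.

Hence
$$|a_{\ell j}-\beta_j|\le L/\sqrt{W_\ell}+8LD_\ell(j)/W_\ell\le\tau_\ell .$$
The number $c_{\ell j}$ is the projection of $a_{\ell j}$ onto an interval containing $\beta_j$. So it is at least as close to $\beta_j$, which proves the claim.

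*Spoiled coordinates keep their accuracy.* Suppose that $j$ is first spoiled at level $\ell\ge1$. Each step $\ell'\ge\ell$ moves the estimate by at most $\tau_{\ell'-1}$, and these radii shrink by a factor of at least $\sqrt2$ per step. Therefore
$$|c_{qj}-\beta_j|\le\tau_{\ell-1}+\sum_{\ell'\ge\ell}\tau_{\ell'-1}\le5\tau_{\ell-1}\le9\tau_\ell .$$

*Few coordinates are spoiled.* Since $|S_i|\le s$, and $n_i\ge n_{i_\ell}$ for $i\in B_\ell$,
$$\sum_jD_\ell(j)\le s\sum_{i\in B_\ell}\sqrt{n_i}\le sW_\ell/\sqrt{n_{i_\ell}} .$$
So at most $\min\{d,\ 6s\sqrt{P_\ell/n_{i_\ell}}\}$ coordinates are spoiled at level $\ell$. Those first spoiled at this level contribute at most
$$CL^2\min\Big\{\frac d{P_\ell},\ \frac s{\sqrt{n_{i_\ell}P_\ell}}\Big\}\le CL^2\Psi$$
to $\|c_q-\beta\|^2$. The coordinates that are never spoiled contribute at most $d\tau_q^2\le CL^2d/N_{M'}$.

*The last step.* The interval used in Step 4 contains $\theta_{mj}$. On the at most $2s$ coordinates in $S_1\cup S_m$, the error is therefore at most $2L/\sqrt{n_m}$. On the other coordinates $\theta_{mj}=\beta_j$, and the error is at most $|c_{qj}-\beta_j|$. This proves the proposition when all $g_i=0$.

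*General $g_i$.* The value $\operatorname{clip}(z;c,r)$ is the median of $z$, $c-r$ and $c+r$. Hence
$$|\operatorname{clip}(z;c,r)-\operatorname{clip}(z';c',r)|\le\max\{|z-z'|,|c-c'|\}.$$
By induction on $\ell$, replacing each $Z_i$ by $Z_i-g_i$ changes coordinate $j$ of the output by at most
$$|g_{1j}|+|g_{mj}|+\sum_{\ell=1}^q\sum_{i\in B_\ell}\frac{n_i}{W_\ell}|g_{ij}| .$$
This vector has norm at most $(q+2)G$, which completes the proof. ∎

By Lemma 3 below, (10) holds with $G=C\sigma\sqrt{d/N}$. Since $2^qn_1\le N_{M'}\le M'n_1$ and $M'\le d^2$, we have $q\le2\log_2d$.

It remains to bound $d/N_{M'}$. If $M'=M$, it equals $d/N$. Otherwise $N_{M'}\ge(d/s)^2n_{M'}$, so
$$\frac d{N_{M'}}\le\frac s{\sqrt{n_{M'}N_{M'}}},$$
and hence $d/N_{M'}\le\Psi$. Theorem 2 follows. ∎

**Lemma 3.** *Under **A1–A4**, with probability at least $1-C/d$, the vectors $Z_i$ have a decomposition satisfying (10) with $G=C\sigma\sqrt{d/N}$.*

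*Proof.* We have $|I|\le d^2+1$, so the first two conditions in (10) consist of at most $Cd^3$ scalar inequalities. Each one bounds a sum $\sum_{i\in B}n_i\zeta_{ij}$ by $L\sqrt W$, where $B$ is a single task or a block, and $W=\sum_{i\in B}n_i$. It suffices to show that each fails with probability at most $Cd^{-4}$.

*Case (c).* By Lemma 1(b), with probability at least $1-C/d$ we have $X_i^\top X_i\succeq n_iI/2$ for all $i\in I$. Condition on such designs, and take $g_i=0$ and $\zeta_i=(X_i^\top X_i)^{-1}X_i^\top\xi_i$. The $\zeta_{ij}$ are independent over $i$ and sub-Gaussian with variance proxy $2\sigma^2/n_i$. The sum therefore has variance proxy $2\sigma^2W$, and the sub-Gaussian tail bound gives the claim.

*Cases (a) and (b).* Apply Theorem 1 to the first halves with $t=4$. Since $e^h\ge d$, with probability at least $1-C/d$ all the errors $e_i=\theta_i-\hat\theta_i$, $i\in I$, have norm at most $C\sigma$.

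We may also assume that $\|\Gamma_i\|\le2$ and $\|\Gamma_i\Sigma_i-I\|\le C\sqrt{d/N}$. This is immediate in case (a). In case (b) it follows from Lemma 1(b) with $u=d$.

Condition on the first halves. Then $Z_i-\theta_i=g_i+\zeta_i$, where
$$g_i=(\Gamma_i\Sigma_i-I)e_i,\qquad\zeta_i=\Gamma_i\big(X^\top(Xe_i+\xi)/n'-\Sigma_ie_i\big).$$
The bound on $g_i$ is immediate. Each $\zeta_{ij}$ is an average of $n'\ge n_i/3$ independent centered variables. Each of these is a centered product of two sub-Gaussian variables and has $\psi_1$ norm at most $C\sigma$.

So $\sum_{i\in B}n_i\zeta_{ij}$ is a sum of at most $W$ independent centered variables with $\psi_1$ norm at most $C\sigma$. Apply (5) with $u=\log(ed)\le W$. ∎

### C. Proof of Theorem 3

By scaling we take $\sigma=1$. It suffices to prove the bound for each term separately.

*The term $h/n_m$.* Set $\beta=0$ and $\delta_i=0$ for $i\ne m$. The other tasks then carry no information, and the bound is the classical one for $s$-sparse regression (see [17]). To recall the argument, there are at least $\max\{2,e^{ch}\}$ vectors in $\{0,\pm1\}^d$ that are $s$-sparse and at mutual squared distance at least $cs$. Multiply them by a small constant times $\sqrt{h/(sn_m)}$. The pairwise Kullback–Leibler divergences are then a small multiple of $h$, and the Fano and two-point bounds [18, Theorems 2.5 and 2.2] apply.

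*The term $\Psi$.* We treat each index $i$ in the definition of $\Psi$. The index $i=1$ gives $s/n_1\le h/n_m$, which is already covered. Fix $i\ge2$ and put
$$\tau=\frac1{8\sqrt{N_i}},\qquad a=\frac1{4\sqrt{n_i}},\qquad D=\lceil\log_2(16M)\rceil,\qquad p=\min\Big\{d,\Big\lfloor\frac{sa}{4\tau D}\Big\rfloor\Big\}.$$
Then $a\ge2\tau$. Also $s\ge2D$ by assumption, so $p\ge1$. Let $\pi_+$ and $\pi_-$ be the measures from Lemma 4 below.

Draw $z$ uniformly from $\{\pm1\}^p$ and let $\beta=(\tau z,0)\in\mathbb R^d$. Call task $l$ *exact* if $l<i$ or $l=m$, and set $\theta_l=\beta$ for these tasks. They hold at most $N_i$ samples in total. For every other task $l$, draw $\theta_{lj}\sim\pi_{z_j}$ independently for $j\le p$, and set the remaining coordinates to zero.

*The parameters are admissible with high probability.* For each task, the number of coordinates with $\theta_{lj}\ne\beta_j$ is a sum of independent indicators. Its mean is at most $3p\tau D/(2a)\le s/2$. By the Chernoff bound it exceeds $s$ with probability at most $e^{-s/6}$. So the parameters are admissible with probability at least $1-Me^{-s/6}\ge19/20$.

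*Neighbouring sign vectors are hard to distinguish.* Let $z$ and $z'$ differ only in coordinate $j$. Given the signs, the tasks are independent, so total variation distances add at worst.

For the exact tasks together, the Kullback–Leibler divergence is at most $N_i(2\tau)^2/2=1/32$. By Pinsker's inequality, their total variation distance is at most $1/8$.

For any other task $l$, reveal its design and all its coefficients except $\theta_{lj}$. The law of the revealed variables is the same under $z$ and $z'$. Let $w$ be column $j$ of the design. A sufficient statistic is then
$$\theta_{lj}\|w\|+\mathcal N(0,1).$$
Since $n_l\le n_i$ and $n_i\ge s$, the chi-squared tail bound gives
$$\mathbb P(\|w\|^2>4n_i)\le e^{-n_i/2}\le\frac1{16M}.$$
Outside this event, $\theta_{lj}\|w\|$ lies in $[-1/2,1/2]$, and its first $D$ moments are the same under $z$ and $z'$. By Lemma 5, the distance for this task is at most $2^{-D}+1/(16M)\le1/(8M)$.

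Summing over tasks, the laws of the data under $z$ and $z'$ are at total variation distance at most $1/4$.

*Conclusion.* Let $F$ be the number of $j\le p$ for which the sign of $\tilde\theta_{mj}$ differs from $z_j$. Each sign is wrong with probability at least $(1-1/4)/2$, so $\mathbb EF\ge3p/8$. Since $F\le p$, we get $\mathbb P(F\ge p/8)\ge1/4$. Also $\|\tilde\theta_m-\theta_m\|^2\ge\tau^2F$, because $\theta_m=\beta$.

Hence there are admissible parameters for which, with probability at least $1/4-1/20$,
$$\|\tilde\theta_m-\theta_m\|^2\ge\frac{p\tau^2}8\ge c\min\Big\{\frac d{N_i},\ \frac s{D\sqrt{n_iN_i}}\Big\}.$$
Maximizing over $i$ gives $c\Psi/\log(eM)$.

*The term $d/N$.* Repeat the argument with every task exact, $p=d$ and $\tau=1/(8\sqrt N)$. This needs no assumption on $s$ or on the sample sizes. ∎

The two remaining lemmas use the duality between moment matching and polynomial approximation, as in [19]. The one-dimensional problem behind them, locating a Gaussian mean when a fraction of the means are shifted, is studied in [20].

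**Lemma 4.** *Let $0<\tau\le a/2$ and $D\ge1$. There are probability measures $\pi_+$ and $\pi_-$ on $[-a,a]$ with equal moments up to order $D$, such that $\pi_\pm(\{\pm\tau\})\ge1-3\tau D/(2a)$.*

*Proof.* Let $f$ be a polynomial of degree at most $D$, and let $\|f\|_\infty$ be its supremum norm on $[-a,a]$. Bernstein's polynomial inequality states that $|f'(x)|\le D\|f\|_\infty/\sqrt{a^2-x^2}$ for $|x|<a$. Therefore
$$|f(\tau)-f(-\tau)|\le3\tau D\|f\|_\infty/a .$$
By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu=\mu_+-\mu_-$ on $[-a,a]$, of total variation norm at most $3\tau D/a$, such that
$$\int f\,d\mu=f(\tau)-f(-\tau)$$
for all such $f$. Taking $f=1$ shows that $\mu_+$ and $\mu_-$ have the same mass $\varepsilon\le3\tau D/(2a)$. Let $\pi_+$ be the unit mass at $\tau$ plus $\mu_-$, divided by $1+\varepsilon$. Let $\pi_-$ be the unit mass at $-\tau$ plus $\mu_+$, divided by $1+\varepsilon$. These have the required properties. ∎

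**Lemma 5.** *If two probability measures on $[-1/2,1/2]$ have equal moments up to order $D$, then their convolutions with $\mathcal N(0,1)$ are at total variation distance at most $2^{-D}$.*

*Proof.* Let $\varphi$ be the standard normal density and $\mathrm{He}_r$ the Hermite polynomials. Then $\varphi(x-u)/\varphi(x)=\sum_ru^r\mathrm{He}_r(x)/r!$. Let $\omega_r$ be the difference of the $r$-th moments, so that $|\omega_r|\le2\cdot2^{-r}$. By Cauchy–Schwarz and orthogonality, the $L^1$ distance between the two densities is at most
$$\Big(\sum_{r>D}\omega_r^2/r!\Big)^{1/2}\le2\cdot2^{-D}.$$
The total variation distance is half of the $L^1$ distance. ∎

### D. Proof of Corollary 1

Use epochs of lengths $1,2,4,\dots$. Throughout an epoch, instance $m$ plays greedily for a fixed vector $\bar\theta_m$. Let $n$ be the length of the preceding epoch. If $n\ge C_0(h+d/M)$, take $\bar\theta_m$ to be the output of Algorithm 1 on the data of that epoch, projected onto the unit ball. Otherwise, and in the first epoch, take $\bar\theta_m=0$.

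The regret in one round is at most $2\max_a|\langle x_a,\bar\theta_m-\theta_m\rangle|$. Its conditional expectation is at most $C\|\bar\theta_m-\theta_m\|$.

Given the past, the data of one epoch satisfy **A1–A2**. If $n\ge C_0(h+d/M)$, then **A3** holds and $R_m\le2(h+d/M)/n$. Integrating the tail bound of Theorem 1, and using $\|\bar\theta_m-\theta_m\|\le2$, gives
$$\mathbb E\|\bar\theta_m-\theta_m\|^2\le CR_m+Ce^{-c/R_m}\le C(h+d/M)/n .$$
For smaller $n$ the last bound is trivial. So an epoch of length $2n$ contributes regret at most $C\sqrt{n(h+d/M)}$. Summing this geometric series proves the corollary. ∎

## Appendix: Proof of Lemma 1

(a) Fix unit vectors $p$ and $p'$. The variables $\langle x,p\rangle\langle x,p'\rangle-\mathbb E\langle x,p\rangle\langle x,p'\rangle$ and $\langle x,p\rangle\xi$ are centered. Their $\psi_1$ norms are at most $C$ and $C\sigma$ respectively. By (5), their averages obey the stated bounds except with probability $4e^{-10u}$.

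Take a $1/4$-net with at most $9^s$ points in the unit sphere of each of the $\binom ds\le e^h$ coordinate subspaces of dimension $s$, and add the points $\pm a$. This gives at most $e^{4h}$ points, and so at most $e^{8h}$ pairs. The supremum of a linear or bilinear form over these spheres is at most twice its maximum over the nets. Since $u\ge h$, a union bound finishes the proof.

(b) This is (a) with $s=d$, for which $h=d$.

(c) Apply (a) with $u=c_\eta n$, where $c_\eta$ is small enough that the first bound in (a) is at most $\eta^2$. The vector $z=\alpha a+v$ belongs to $(|\alpha|+\|v\|_*)\operatorname{conv}(\mathcal S\cup\{\pm a\})$. By bilinearity and $\Sigma\succeq I$,
$$\|z\|^2\le\|Xz\|^2/n+\eta^2(|\alpha|+\|v\|_*)^2 .$$
Taking square roots gives (6). ∎
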